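# How Much Does Noise Help in Infinite Dimensions? Minimax Score Estimation without γ-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

In finite dimensions, the score of a noised distribution can be estimated at a nearly parametric rate, however rough the data distribution is. In infinite dimensions, the known polynomial rates assume that the density ratio to a Gaussian measure is γ-smooth. We determine what the noise achieves without this assumption.

Suppose that the noise has the covariance of the Gaussian reference, that the ratio is bounded, and that its $i$-th whitened partial derivative is $O(i^{-1/2-\delta})$. Up to logarithmic factors, and uniformly in the diffusion time $t$, the minimax score risk is
$$\sup_{k\ge1}\ e^{-2kt}\,n^{-2\delta/(2\delta+k)} .$$
At a fixed time this is $\exp(-4\sqrt{\delta t\log n})$, and no finite number of further derivatives makes it polynomial. Rougher noise does. If the signal-to-noise ratio of coordinate $i$ decays like $i^{-\alpha}$, boundedness of the ratio alone gives the minimax rate $n^{-\min(\alpha,1)+o(1)}$. We also find the exact second-order term.

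## 1 Introduction

Diffusion models can be defined directly on a Hilbert space (Pidstrigach et al., 2024). Anonymous (2026) proved that they can then be learned at polynomial rates, under three kinds of hypotheses:

1. The noise covariance is comparable to the covariance of a Gaussian reference measure (Assumption 2.2 there).
2. The density ratio to the reference lies in $[1/2,3/2]$, and its partial derivatives decay like $i^{-1/2-\delta}$ (Assumption 4.2).
3. The ratio is γ-smooth (Assumptions 4.1 and 4.3).

The exponent $\delta$ is used to set clipping thresholds and appears in none of the rates. The smoothing effect of the noise does not improve the rates either. Yet the second hypothesis already says that late coordinates matter little, and in finite dimensions the noise supplies all the smoothness that score estimation needs. This suggests a question:

*Do the noise and the decay of derivatives make the score learnable without γ-smoothness, and at what rate?*

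**(Finite-dimensional score estimation)** On $\mathbb R^d$, kernel estimators attain the risk $\mathrm{polylog}(n)/n$ at a fixed noise level for every sub-Gaussian distribution (Zhang et al., 2024). Related minimax results are in Wibisono et al. (2024), Dou et al. (2024) and arXiv:2612.20249. Goldfeld et al. (2020) obtained parametric rates for smoothed empirical measures when a $\chi^2$ mutual information is finite. These bounds deteriorate with $d$. For the clean score, arXiv:2612.27425 uses Gaussian random fields to prove sample lower bounds exponential in $d$.

**(Infinite-dimensional diffusion models)** Pidstrigach et al. (2024) and Wang & Wang (2024) bound the sampling error given an accurate score. Anonymous (2026) bounds the statistical error from above under γ-smoothness. We know of no minimax rate for the noised score under the weaker hypotheses considered here.

**(Infinite-dimensional nonparametrics)** Rates of the shape $\exp(-c\sqrt{\log n})$ arise from small-ball probabilities in functional regression with an exponentially decaying spectrum (Mas, 2012). Our spectrum decays polynomially. Our mechanism is closer to the fact that degree-$k$ polynomials in $D$ variables need about $D^k$ samples (Ghorbani et al., 2021).

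Our contributions are as follows.

- We find the minimax score risk at every noise level, up to logarithmic factors, when $q$ derivatives of the ratio decay (Theorem 5.1). At a fixed time it is $\exp(-4\sqrt{q\delta t\log n})$. One explicit estimator attains it at all times, and its reverse SDE attains the minimax Kullback–Leibler (KL) risk.
- We find the exact constant in the exponent when the reference covariance is unknown (Theorem 5.3). For $q=1$ this is the model of Anonymous (2026) with γ-smoothness removed.
- We show that rougher noise gives polynomial rates with no smoothness and no decay of derivatives (Theorem 5.4). This includes a range where the noised empirical measure is singular to the truth at every noise level.

## 2 Preliminaries

### 2.1 Forward process

Let $H=\ell^2$. The reference covariance $C_0=\mathrm{diag}(c_{0,i})$ and the noise covariance $C=\mathrm{diag}(c_i)$ are positive and trace class. Throughout, $c_{0,i}\asymp i^{-2/r_0}$ with $0<r_0<1$, and $\sup_i c_{0,i}/c_i<\infty$. The forward process is
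$$dX_t=-X_t\,dt+\sqrt{2C}\,dW_t ,$$
with law $P_t$. Other noise schedules are time changes of this one. Put $C_t=\mathrm{diag}(c_{t,i})$ and
$$c_{t,i}=e^{-2t}c_{0,i}+(1-e^{-2t})c_i,\qquad \lambda_i(t)=\frac{e^{-2t}c_{0,i}}{c_{t,i}},\qquad \omega_i(t)=\frac{c_i}{c_{t,i}} .$$
Thus $\lambda_i$ is the share of signal in coordinate $i$. We have $\frac{d}{dt}\log\lambda_i=-2\omega_i$ and $\underline\omega:=\inf_{i,t}\omega_i(t)>0$. Write $\underline\lambda=\inf_i\lambda_i(t)$ and $\overline\lambda=\sup_i\lambda_i(t)$.

Let $\mu$ be the standard Gaussian measure on $\mathbb R^\infty$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Let $(H_\nu)$ be its orthonormal Hermite basis, indexed by finitely supported multi-indices of degree $|\nu|=\sum_i\nu_i$.

The data law is $P_0(dx)=\rho(C_0^{-1/2}x)\,\mathcal N(0,C_0)(dx)$, where $\rho=\sum_\nu\theta_\nu H_\nu$. In the coordinates $z=C_t^{-1/2}x$, Mehler's formula gives the density of $P_t$ with respect to $\mu$:
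$$\rho_t(z)=\mathbb E_{\xi\sim\mu}\,\rho\big((\sqrt{\lambda_i}z_i+\sqrt{1-\lambda_i}\,\xi_i)_i\big)=\sum_\nu\sqrt{w_\nu}\,\theta_\nu H_\nu(z),\qquad w_\nu=\prod_i\lambda_i^{\nu_i}. \tag{1}$$

### 2.2 Score and minimax risks

With $v=\nabla\log\rho_t$, the score has coordinates $s^i(x,t)=2c_ic_{t,i}^{-1/2}(v_i-z_i)$. Write an estimate $\hat s$ in the same form, with $\hat v$ in place of $v$. Then
$$\|\hat s-s\|_{C^{-1}}^2=4\sum_i\omega_i(\hat v_i-v_i)^2,\qquad \|\hat s-s\|_H^2=4\sum_ic_i\omega_i(\hat v_i-v_i)^2 . \tag{2}$$
These are the Cameron–Martin loss and the unweighted loss, called Options 2 and 1 by Anonymous (2026).

We observe $n$ independent draws from $P_0$. For a class $\mathcal P$, define
$$\mathcal R^{\rm CM}_n(t;\mathcal P)=\inf_{\hat s}\sup_{\mathcal P}\mathbb E\int\|\hat s-s\|^2_{C^{-1}}dP_t,\qquad \mathcal R^{\rm KL}_n(t;\mathcal P)=\inf_{\hat Q}\sup_{\mathcal P}\mathbb E\,\mathrm{KL}(P_t\|\hat Q).$$
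Define $\mathcal R^H_n$ like $\mathcal R_n^{\rm CM}$, using the norm of $H$. Estimators may be randomized. They know $C_0$, except in Theorem 5.3.

We write $L=\log n$ and take $n$ large. Constants may depend on the class and the covariances. They depend on $t$ only where $t$ is said to be fixed.

### 2.3 Two kinds of noise

**Assumption 2.1 (Matched noise).** $K^{-1}\le c_{0,i}/c_i\le K$ for all $i$.

**Assumption 2.2 (Rough noise).** $c_{0,i}/c_i\sim\kappa i^{-\alpha}$ for some $\kappa,\alpha>0$.

Since $r_0<1$, every $\alpha\le1$ is compatible with trace-class noise. The CM and KL risks depend on the covariances only through the ratios $c_{0,i}/c_i$. After rescaling the coordinates, they therefore cover white noise as well.

## 3 Function Classes for the True Density Ratio

**Definition 3.1.** Let $\mathcal B$ consist of all measurable $\rho$ with $\int\rho\,d\mu=1$ and $|\rho-1|\le1/2$. Fix $B\ge1$, $\delta>0$ and $q\in\{1,2,\dots,\infty\}$. The class $\mathcal B_{q,\delta}$ consists of those $\rho\in\mathcal B$ that are $C^q$ in every finite set of coordinates and satisfy
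$$|\partial_{i_1}\cdots\partial_{i_j}\rho|\le B\,(i_1\cdots i_j)^{-1/2-\delta}\qquad\text{for all finite }1\le j\le q. \tag{3}$$

For $q=1$ this is Assumption 4.2 of Anonymous (2026), without its clause that $C\nabla_x\rho$ be Lipschitz. Our upper bounds do not need that clause. Under matched noise, our lower bounds over $\mathcal B_{q,\delta}$ remain true when it is imposed with a large enough fixed constant.

For finite $q$, every ratio in $\mathcal B$ with $q$ bounded continuous Fréchet derivatives on $H$ satisfies (3), with $\delta=1/r_0-1/2$ and some $B$. By contrast, γ-smoothness forces $\rho$ to lie within $\exp(-cD^\eta)$ of a function of the first $D$ coordinates, for some $\eta>0$ (Anonymous, 2026, Lemma E.2). It therefore excludes even the ridge function $1+\frac12\sin(\sum_ii^{-1/2-\delta}z_i)$, which belongs to $\mathcal B_{\infty,\delta}$.

We identify a multi-index with a list of coordinates, with repetitions. For a list $J=(i_1,\dots,i_j)$ with $j\le q$, Gaussian integration by parts and Bessel's inequality give
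$$\sum_{\nu\supseteq J}\theta_\nu^2\le\|\partial_J\rho\|^2\le B^2(i_1\cdots i_j)^{-1-2\delta}. \tag{4}$$

## 4 Approximation of the True Score

Like the network construction of Anonymous (2026), we approximate the numerator and the denominator of $v=\nabla\rho_t/\rho_t$ separately.

Choose $M$ such that $|\nabla\rho_u|\le M/2$ for all $u\ge t$. On $\mathcal B_{q,\delta}$, differentiating (1) shows that $M^2=4B^2\sum_ii^{-1-2\delta}$ works for all $t\ge0$. On $\mathcal B$, integrating by parts in $\xi$ shows that $M^2=\overline\lambda/(1-\overline\lambda)$ works for $t>0$.

Let $Z^{(1)},\dots,Z^{(n)}$ be the whitened data, and let $\mathcal A$ be a finite set of nonzero multi-indices. Define
$$\hat\theta_\nu=\frac1n\sum_{l=1}^nH_\nu(Z^{(l)}),\qquad \hat\rho_t=1+\sum_{\nu\in\mathcal A}\sqrt{w_\nu}\,\hat\theta_\nu H_\nu,\qquad \hat v=\Pi_M\Big(\frac{\nabla\hat\rho_t}{\hat\rho_t\vee\frac12}\Big), \tag{5}$$
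where $\Pi_M$ projects onto the Euclidean ball of radius $M$. The generator is
$$d\hat Y_u=\big(\hat Y_u+\hat s(\hat Y_u,\overline T-u)\big)du+\sqrt{2C}\,dW_u,\qquad \hat Y_0\sim\mathcal N(0,C_{\overline T}).$$
Let $\hat Q_t$ be the law of $\hat Y_{\overline T-t}$.

**Proposition 4.1.** *For $\nu\neq0$, set $e_\nu=1/n$ if $\nu\in\mathcal A$ and $e_\nu=\theta_\nu^2$ otherwise. Let*
$$U(t)=\sum_{\nu\ne0}|\nu|\,w_\nu(t)\,e_\nu .$$
*Both score risks of (5) are $\lesssim U(t)$, and*
$$\mathbb E\,\mathrm{KL}(P_t\|\hat Q_t)\lesssim U(t)+\overline\lambda(\overline T).$$
*The constants depend only on $M$, $\|C\|_{\rm op}$, $\underline\omega$ and $\sup_{i,u\ge t}\omega_i(u)$.*

The proof is in Appendix A. The last term is $O(e^{-2\overline T})$, so it is negligible for large $\overline T$.

## 5 Estimation Error Bounds

### 5.1 Matched noise

For finite $q$, put $\beta=q\delta$ and
$$\varepsilon_k=n^{-\frac{2\beta}{2\beta+(k\vee q)}},\qquad \Psi_n(\lambda)=\sup_{k\ge1}\lambda^k\varepsilon_k .$$

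**Theorem 5.1.** *Suppose that Assumption 2.1 holds, and let $\mathcal R_n$ be the CM or the KL risk. The following bounds hold uniformly in $t\ge0$.*

*(i) If $q<\infty$, there is a constant $A$ such that*
$$L^{-A}\,\Psi_n(\underline\lambda)\le\mathcal R_n(t;\mathcal B_{q,\delta})\le L^{A}\,\Psi_n(\overline\lambda).$$

*(ii) If $q=\infty$, then*
$$\underline\lambda\,n^{-\frac{2\delta}{2\delta+1}}\lesssim\mathcal R_n(t;\mathcal B_{\infty,\delta})\le\overline\lambda\,n^{-\frac{2\delta}{2\delta+1}+o(1)}.$$

*The upper bounds are attained by (5) and its generator, with a set $\mathcal A$ that does not depend on $t$. The same bounds hold for $\mathcal R^H_n$, with an extra factor $\underline\lambda$ in the lower bounds.*

When $C=C_0$, we have $\underline\lambda=\overline\lambda=e^{-2t}$, and the two sides match.

**Corollary 5.2.** *Let $C=C_0$ and $q<\infty$, and fix $t>0$. Each of the three risks over $\mathcal B_{q,\delta}$ equals*
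$$\exp\Big(-4\sqrt{q\delta\,t\log n}+O(\log\log n)\Big).$$

For $k\ge q$, the factor $\varepsilon_k$ is the classical rate for a function of smoothness $\beta$ in $k$ variables. The reason is that the coefficients of degree $k$ form an array with $k$ indices, in which the coordinate number plays the role of a frequency.

So the decay exponent acts as a smoothness, and the interaction order acts as a dimension. The noise discounts dimension $k$ by $e^{-2kt}$, and the hardest order is $k\approx\sqrt{\beta\log n/t}$. Reaching risk $\epsilon$ takes
$$n=\exp\Big((1+o(1))\frac{\log^2(1/\epsilon)}{16\,q\delta t}\Big)$$
samples. Within the scale $\mathcal B_{q,\delta}$, the rate at a fixed time is polynomial if and only if derivatives of all orders are controlled.

The unweighted risk does not require knowledge of the reference.

**Theorem 5.3 (Unknown reference).** *Fix $t>0$, $q<\infty$, $K\geq1$ and $C$ with $c_i\asymp i^{-2/r_0}$. Let $\mathcal U$ contain all laws with $\rho\in\mathcal B_{q,\delta}$ and an unknown $C_0$ satisfying Assumption 2.1. Then*
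$$\mathcal R^H_n(t;\mathcal U)=\exp\Big(-(4+o(1))\sqrt{q\delta\,t_K\log n}\Big),\qquad t_K=\tfrac12\log\Big(1+\frac{e^{2t}-1}{K}\Big).$$

### 5.2 Rough noise

Under Assumption 2.2, $\lambda_i\sim(d_t/i)^\alpha$ with
$$d_t=\big(\kappa/(e^{2t}-1)\big)^{1/\alpha}.$$
Roughly, $d_t$ is the number of coordinates in which the signal exceeds the noise.

**Theorem 5.4 (No regularity).** *Fix $t>0$, and let $\mathcal R_n$ be any of the three risks. Under Assumption 2.1, $\mathcal R_n(t;\mathcal B)\asymp1$. Under Assumption 2.2,*
$$\mathcal R_n(t;\mathcal B)=\begin{cases}n^{-\alpha}\exp\big((2\alpha+o(1))\sqrt{d_t\log n}\big),&0<\alpha\le1,\\[2pt] \Theta(1/n),&\alpha>1,\end{cases}$$
*and (5) and its generator attain these rates. For $\alpha\le1$ and $q<\infty$, the risk over $\mathcal B_{q,\delta}$ is still $n^{-\alpha+o(1)}$.*

The polynomial exponent is therefore set by the noise covariance, and finitely many derivatives do not change it. White noise applied to the $|f|^{-2}$ power spectrum commonly used to model images gives the critical value $\alpha=1$.

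For $\alpha>1$ one may keep all coefficients. This gives the kernel estimator, and the rate $1/n$ follows the mechanism of Goldfeld et al. (2020).

For $\alpha\le1$ the kernel estimator fails. Almost surely $\sum_i\lambda_i(Z_i^{(l)})^2=\infty$ for each $l$. By Kakutani's theorem, the noised empirical measure is then singular to $P_t$ for every $n$ and $t$. The truncated estimator nevertheless converges polynomially in KL.

**Proof Sketch.** The upper bounds follow by choosing $\mathcal A$ in Proposition 4.1. For rough noise, counting the large weights $w_\nu$ is an analogue of counting factorizations of integers. The factor $e^{2\sqrt{\log n}}$ appears there in Oppenheim (1927), and we use Rankin's trick from that subject.

For the lower bounds, we perturb the density by a random polynomial with more coefficients than the sample can resolve. The polynomial is unbounded, while (3) must hold at every point. Clipping its values would not bound its individual partial derivatives. We instead divide it by an $\ell^p$ norm of all its rescaled derivatives. This norm controls its own derivatives and has bounded mean, whatever the degree (Lemma B.2). Cutoffs built from all derivatives of a polynomial are used for another purpose by Kane (2011) and Kelley & Meka (2022).

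Full proofs are in Appendices B–E.

## 6 Conclusion

Noise comparable to the reference covariance does not replace γ-smoothness. With finitely many decaying derivatives, it makes the sample complexity of the score quasi-polynomial, and no estimator does better. Any polynomial decay of the signal-to-noise ratio gives a polynomial rate for every ratio in $\mathcal B$.

**Limitations and future work.** Except in Theorem 5.1(ii), the fast rates concern the noised law. For finite $q$ and $t\lesssim1/\log n$, Theorem 5.1 shows that the risk is at least a negative power of $\log n$, but it does not identify the power.

Our estimator is a Hermite series, and we have not analyzed trained ReLU networks. The estimator for an unknown reference is not computationally efficient. The second-order constant for rough noise over $\mathcal B_{q,\delta}$ remains open.

## A Proof of Proposition 4.1

Let $\tilde\rho=\hat\rho_t\vee\frac12$. Then
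$$\frac{\nabla\hat\rho_t}{\tilde\rho}-v=\frac{\nabla(\hat\rho_t-\rho_t)+v(\rho_t-\tilde\rho)}{\tilde\rho}.$$
Since $|v|\le M$ and $\rho_t\ge\frac12$, it follows that
$$|\hat v-v|\le2|\nabla(\hat\rho_t-\rho_t)|+2M|\hat\rho_t-\rho_t| . \tag{6}$$
Each $\hat\theta_\nu$ is unbiased, with variance at most $3/(2n)$. Also $\|\nabla F\|^2=\sum_\nu|\nu|\langle F,H_\nu\rangle^2$ and $\rho_t\le3/2$. Therefore
$$\mathbb E\int|\hat v-v|^2\rho_t\,d\mu\le18(1+M^2)U(t),$$
and (2) gives both score bounds.

For the generator, take $d$ larger than every coordinate used by $\mathcal A$. The first $d$ coordinates of $\hat Y$ solve a closed SDE whose drift is locally Lipschitz with linear growth. The corresponding marginal $P^{(d)}_0$ has the ratio obtained by deleting all $\theta_\nu$ that involve a later coordinate. This preserves the bounds on $\rho$ and $\nabla\rho_u$, and does not increase $U$.

Let $s^{(d)}$ be the score of this marginal. For $t>0$, Girsanov's theorem gives
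$$\mathrm{KL}(P^{(d)}_t\|\hat Q^{(d)}_t)\le\|\rho_{\overline T}-1\|^2+\frac14\int_t^{\overline T}\!\!\int\|\hat s-s^{(d)}\|^2_{C^{-1}}\,dP_u^{(d)}\,du .$$
Here the initial KL divergence has been bounded by the $\chi^2$ divergence, which is at most $\overline\lambda(\overline T)$.

For $\nu\ne0$ we have $\frac d{du}\log w_\nu\le-2\underline\omega$. Hence $\int_t^\infty U(u)\,du\le U(t)/(2\underline\omega)$. Take expectations and let $d\to\infty$; the marginal divergences increase to the full divergence. The case $t=0$ follows by lower semicontinuity. ∎

## B Two Lemmas for the Lower Bounds

Let $\mathcal A$ be a set of $N$ nonzero multi-indices, none of which involves coordinate 1. Let
$$g\sim\mathcal N(0,I_N),\qquad G=N^{-1/2}\sum_{\nu\in\mathcal A}g_\nu H_\nu,\qquad \rho_*=1+\tfrac14\sin z_1 .$$

Given $z$, the variable $G$ is centered Gaussian with variance $V(z)=N^{-1}\sum_{\mathcal A}H_\nu(z)^2$. Hölder's inequality gives $1=\int V\le(\int\sqrt V)^{2/3}(\int V^2)^{1/3}$. Consequently,
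$$\int V^2d\mu\le e^2\quad\Longrightarrow\quad\mathbb E_g\int|G|\,d\mu\ge\frac{\sqrt{2/\pi}}{e}>\frac14 . \tag{7}$$

**Lemma B.1 (Reduction).** *Let $f_g(z)$ be jointly measurable and independent of $z_1$, with $\|f_g\|\le1$ and $\mathbb E_g\langle f_g,G\rangle\ge b>0$. Suppose that $\rho_g:=\rho_*+af_g$ belongs to $\mathcal P\subseteq\mathcal B$ for every $g$, and that $N\ge11na^2/b^2$. Put $\Delta=a^2b^2\min_{\mathcal A}w_\nu$. For a universal $c>0$,*
$$\mathcal R_n^{\rm KL}\ge c\Delta,\qquad\mathcal R_n^{\rm CM}\ge c\,\underline\omega\,\Delta,\qquad\mathcal R_n^H\ge c\,\underline\omega\,c_1\lambda_1\Delta .$$

*Proof.* **Step 1: the coefficients cannot be estimated.** This step uses the information argument of Russo & Zou (2016). Let $\vartheta(g)=(\langle f_g,H_\nu\rangle)_{\nu\in\mathcal A}$. Then $|\vartheta|\le1$ and $\mathbb E\langle\vartheta,g\rangle\ge b\sqrt N$.

Let $\mathbb P$ be the joint law of $g$ and a sample from $\rho_g$. Let $\mathbb Q$ be the joint law of $g$ and an independent sample from $\rho_*$. Since $\rho_*\ge3/4$, we have $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac43na^2$.

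Any estimator $\hat\vartheta$ in the unit ball satisfies $\mathbb E_{\mathbb Q}e^{u\langle\hat\vartheta,g\rangle}\le e^{u^2/2}$ for all $u>0$. The Donsker–Varadhan inequality, optimized over $u$, gives
$$\mathbb E_{\mathbb P}\langle\hat\vartheta,g\rangle\le\sqrt{8na^2/3}\le b\sqrt N/2 .$$
So $\mathbb E\langle\vartheta-\hat\vartheta,g\rangle\ge b\sqrt N/2$. By Cauchy–Schwarz, $\mathbb E|\hat\vartheta-\vartheta|^2\ge b^2/4$.

**Step 2: each loss controls the coefficients.** Consider two parameters $g,g'$, with noised ratios $\rho_t,\rho'_t$ and relative scores $v,v'$. By (1),
$$\|\rho_t-\rho_t'\|^2\ge a^2\min_{\mathcal A}w_\nu\;|\vartheta(g)-\vartheta(g')|^2 .$$
We show that each loss dominates a squared distance which controls the left side.

*KL loss.* It dominates the squared Hellinger distance, and $\|\sqrt{\rho_t}-\sqrt{\rho'_t}\|^2\ge\frac16\|\rho_t-\rho_t'\|^2$.

*CM loss.* It dominates $2\underline\omega\|\hat v-v\|^2$. Put $F=\rho_t/\rho'_t$. Then $F$ has mean 1 under $\rho_t'\mu$, and $|\nabla F|\le3|v-v'|$. The Gaussian Poincaré inequality gives
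$$\|\rho_t-\rho_t'\|^2\le\tfrac32\mathrm{Var}_{\rho_t'\mu}F\le\tfrac94\mathrm{Var}_\mu F\le21\|v-v'\|^2 .$$

*Unweighted loss.* It dominates $2\underline\omega c_1\|\hat v_1-v_1\|^2$, and
$$v_1-v_1'=\frac{\partial_1\rho_{*,t}\,(\rho_t'-\rho_t)}{\rho_t\rho'_t}.$$
The two factors in the numerator depend on disjoint sets of coordinates. Moreover $\|\partial_1\rho_{*,t}\|^2\ge\lambda_1\langle\rho_*,z_1\rangle^2=\lambda_1/(16e)$. So $\|v_1-v'_1\|^2\ge c\lambda_1\|\rho_t-\rho_t'\|^2$.

Given any estimate, choose $\hat g$ from a countable dense subfamily so that it nearly minimizes the relevant distance to the estimate. By the triangle inequality, the distance from $\hat g$ to $g$ is at most twice the estimation error, up to an arbitrarily small term. Apply Step 1 to $\vartheta(\hat g)$. ∎

**Lemma B.2 (Flattening a random polynomial).** *Let $S_1,\dots,S_k$ be disjoint blocks of $m\ge k^2$ coordinates each. Let $\mathcal A$ consist of the $N=m^k$ monomials with one coordinate from each block. Let $p$ be the least even integer with $2^p\ge2km$.*

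*There are smooth functions $f_g$ of these coordinates with $|f_g|\le1$, $\int f_g\,d\mu=0$ and $\mathbb E_g\langle f_g,G\rangle\ge1/64$. For all $g$, all $z$ and every list $J$ of length $j$, they satisfy*
$$|\partial_Jf_g(z)|\le A_j\,(p^{3/2}/\sqrt m)^j ,$$
*where $A_j$ depends only on $j$.*

*Proof.* Let $I$ range over the sets that contain at most one coordinate from each block, including the empty set. With $\eta=2\sqrt{p/m}$, define
$$Y_I=\eta^{-|I|}\partial_IG,\qquad\Theta=1+\sum_IY_I^p,\qquad f_g=G\,\Theta^{-1/p}.$$
Since $Y_\emptyset=G$, we have $|f_g|\le1$. Changing all signs in $S_1$ changes the sign of $G$ and preserves $\Theta$. So $f_g$ has mean zero.

**Derivatives.** The derivative $\partial_iY_I$ equals $\eta Y_{I\cup\{i\}}$ if $I$ misses the block of $i$, and is zero otherwise. Hence the vector $Y=(Y_I)$ satisfies
$$\|\partial_JY\|_{\ell^p}\le\eta^{j}\|Y\|_{\ell^p}.$$
In particular $|\partial_JG|\le\eta^j\Theta^{1/p}$.

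Leibniz's rule writes $\partial_J(Y_I^p)$ as a sum of $p^j$ products of $p$ factors. Summing over $I$ and applying Hölder's inequality gives $|\partial_J\Theta|\le(p\eta)^j\Theta$. The chain rule then gives $|\partial_J\Theta^{-1/p}|\le A'_j(p\eta)^j\Theta^{-1/p}$. One more application of Leibniz's rule proves the bound on $\partial_Jf_g$.

**Correlation.** Expectations are now over independent $g$ and $z\sim\mu$. Put
$$V_l=\frac1m\sum_{i\in S_l}z_i^2,\qquad V^*=\prod_{l}(1\vee V_l).$$
Each $V_l$ has mean 1 and variance $2/m$. Therefore $V=\prod_lV_l$ satisfies (7), and $\mathbb EV^*\le(1+m^{-1/2})^k\le e$.

Given $z$, the variable $Y_I$ is centered Gaussian with variance at most $(4p)^{-|I|}V^*$. For $I\ne\emptyset$, its $p$-th moment is thus at most $2^{-p|I|}(V^*)^{p/2}$. There are at most $(km)^j$ sets of size $j$, so
$$\mathbb E\Big[\sum_{I\neq\emptyset}Y_I^p\,\Big|\,z\Big]\le(V^*)^{p/2}\sum_{j\ge1}(km2^{-p})^j\le(V^*)^{p/2}.$$
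Subadditivity of $x^{1/p}$ and Jensen's inequality give
$$\mathbb E\,\Theta^{1/p}\le1+\mathbb E|G|+\mathbb E\sqrt{V^*}\le2+\sqrt e<4 .$$
Finally, Cauchy–Schwarz gives
$$\mathbb E[G^2\Theta^{-1/p}]\ge\frac{(\mathbb E|G|)^2}{\mathbb E\,\Theta^{1/p}}\ge\frac1{64}.\qquad∎$$

## C Proofs of Theorem 5.1 and Corollary 5.2

Under Assumption 2.1, $\omega_i(t)\in[1/K,K]$. The constants in Proposition 4.1 and Lemma B.1 are therefore uniform in $t$.

### C.1 Upper bounds

**Finite $q$.** Write a multi-index of degree $k$ as $i_1\ge\dots\ge i_k$. Put $j=k\wedge q$ and $x_k=n^{j/(2\delta j+k)}$. Then
$$x_k^{-2\delta}=\varepsilon_k,\qquad x_k^{k/j}=n\varepsilon_k .$$
Keep the multi-index if $k\le L$ and $i_1\cdots i_j\le x_k$.

At most $x(1+\log x)^{j-1}$ lists of length $j$ have product at most $x$. In a retained multi-index, each of the other $k-j$ entries is at most $i_j\le x_k^{1/j}$. So the number retained in degree $k$ is
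$$\lesssim x_k^{k/j}L^{q-1}. \tag{8}$$
By (4) and summation over dyadic ranges of the product, the discarded coefficients of degree $k\le L$ satisfy
$$\sum\theta_\nu^2\le B^2\sum_{i_1\cdots i_j>x_k}(i_1\cdots i_j)^{-1-2\delta}\lesssim x_k^{-2\delta}L^{q-1}. \tag{9}$$
Thus each degree $k\le L$ contributes $\lesssim kL^{q-1}\overline\lambda^k\varepsilon_k$ to $U(t)$.

Let $k_1=\lfloor L\rfloor+1$. The degrees $k\ge k_1$ together contribute at most $\overline\lambda^{k_1}\|\nabla\rho\|^2$. This is $\lesssim\overline\lambda^{k_1}\varepsilon_{k_1}$, because $\varepsilon_{k_1}\ge e^{-2\beta}$. Hence
$$U(t)\lesssim L^{q+1}\Psi_n(\overline\lambda).$$

**Infinite $q$.** This is the standard summability argument for product weights. Since $\theta_\nu=(\nu!)^{-1/2}\int\partial^\nu\rho\,d\mu$, we have
$$\theta_\nu^2\le B^2\pi_\nu,\qquad \pi_\nu=\prod_i\frac{i^{-(1+2\delta)\nu_i}}{\nu_i!}.$$
Keep $\nu$ if $\pi_\nu>1/n$. For $1/(1+2\delta)<u<1$, we get $e_\nu\lesssim n^{u-1}\pi_\nu^u$, and
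$$\sum_\nu|\nu|\pi_\nu^u\le\prod_i\sum_{l\ge0}\frac{(2i^{-(1+2\delta)u})^l}{(l!)^u}<\infty .$$
So $\mathcal A$ is finite, and $U(t)\lesssim_u\overline\lambda\,n^{u-1}$. Let $u\downarrow1/(1+2\delta)$.

### C.2 Lower bounds

**Degree one.** Let $m=\lceil n^{1/(2\delta+1)}\rceil$, and let $\mathcal A$ consist of the monomials $z_i$ with $m<i\le2m$. For a small constant $c>0$, set
$$a=cm^{-\delta},\qquad f_g=\frac1{4a}\sin\Big(\frac{4a}{\sqrt m}\sum_i\mathrm{sign}(g_i)z_i\Big).$$
Then $\|f_g\|\le1$ and $\mathbb E_g\langle f_g,G\rangle=\sqrt{2/\pi}\,e^{-8a^2}\ge1/4$.

The function $af_g$ is odd and bounded by $1/4$. Its derivatives of order $j$ are at most $(4a/\sqrt m)^j\le(2m)^{-j(1/2+\delta)}$. So $\rho_g\in\mathcal B_{\infty,\delta}$.

Since $N=m\ge na^2/c^2$, Lemma B.1 applies with $\Delta\gtrsim\underline\lambda\,n^{-2\delta/(2\delta+1)}$. This proves the lower bound in (ii). It also covers the terms $k\le q$ of $\Psi_n$ in (i).

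**Degrees $q<k\le L$.** Let $m=k^2\lceil n^{1/(2\beta+k)}\rceil$, and split the coordinates in $(km,2km]$ into $k$ equal blocks. Take $f_g$ from Lemma B.2, and note that $p\lesssim L$.

Condition (3) holds for $\rho_g$ provided that
$$a\,A_j\,p^{3j/2}(2k)^{j(1/2+\delta)}m^{j\delta}\le1\qquad(1\le j\le q).$$
This is satisfied by $a=L^{-A'}n^{-\beta/(2\beta+k)}$, with a constant $A'$ independent of $k$. For large $n$ we also have $a\le1/4$ and
$$N\ge n^{k/(2\beta+k)}=L^{2A'}na^2 .$$
Lemma B.1 gives $\Delta\gtrsim L^{-2A'}\underline\lambda^k\varepsilon_k$.

**Degrees $k>L$.** With $k_0=\lfloor L\rfloor$, we have $\underline\lambda^k\varepsilon_k\le\underline\lambda^{k_0}\lesssim\underline\lambda^{k_0}\varepsilon_{k_0}$. So these terms are already covered. Taking the supremum over $k$ proves (i).

**The Lipschitz clause.** The Jacobian of $C\nabla_x\rho_g$ is $CC_0^{-1/2}(\nabla_z^2\rho_g)C_0^{-1/2}$. It is block diagonal, with one block for coordinate 1 and one for the perturbed coordinates. All variances within the second block are comparable. The Jacobian therefore has norm $\lesssim1+\|a\nabla^2f_g\|_{\rm op}$.

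In the first construction, $\|a\nabla^2f_g\|_{\rm op}\le4a^2$. In the second it is at most $A_2akp^3$, which is bounded once $A'\ge4$. ∎

### C.3 Fixed time

For $k\ge q$, put $y=k+2\beta$. Then
$$-\log(e^{-2kt}\varepsilon_k)=2ty+\frac{2\beta L}{y}-4\beta t .$$
The minimum over integers $k\ge q$ is $4\sqrt{\beta tL}+O(1)$, attained near $y=\sqrt{\beta L/t}$. The terms with $k<q$ are negative powers of $n$. This proves Corollary 5.2. ∎

## D Proof of Theorem 5.3

Put $\lambda=e^{-2t_K}$ and $\Psi=\Psi_n(\lambda)$. By C.3, $\Psi=\exp(-4\sqrt{\beta t_KL}+O(1))$, so every negative power of $n$ is negligible compared with $\Psi$.

Every admissible $C_0$ has $\lambda_i\le\lambda$, with equality when $C_0=KC$. Theorem 5.1 applied to $C_0=KC$ gives the lower bound. We prove the upper bound in three steps.

**Step 1: truncation.** Let $d=\lceil\sqrt n\rceil$. Replace $s$ by the score of the first $d$ coordinates of $P_t$, padded with zeros. The omitted coordinates of $s$ contribute $\lesssim\sum_{i>d}c_i$ to the loss.

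By (4), the Hermite coefficients deleted by marginalization have squares summing to $O(d^{-2\delta})$. Apply (6) with the marginal ratio in place of $\hat\rho_t$, and use $\sup_kk\lambda^k<\infty$. The loss in the first $d$ coordinates is then $O(d^{-2\delta})$. Both errors are negligible.

**Step 2: Hellinger estimation.** Let $\mathcal M$ be the family of all these $d$-dimensional marginal densities, and let $h(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2(\mathbb R^d)}$. Fix $\eta\in(0,1/2)$. We construct a net of $\mathcal M$.

Round each $\log(c_{0,i}/c_i)$, $i\le d$, to a grid of mesh at most $1/n$ in $[-\log K,\log K]$, keeping $\rho$ fixed. Given the whitened initial point, this only shifts the mean of a Gaussian. By convexity, the KL divergence between the original and the rounded marginal is $O(d/n^2)$.

For a fixed covariance, $h^2\le\sum_\nu\lambda^{|\nu|}(\theta_\nu-\theta'_\nu)^2$. Use the index set of C.1 with thresholds $x_k^{1-\eta}$. By (8), it has $\lesssim L^qn^{1-\eta}$ elements. By (9), the discarded coefficients contribute
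$$\lesssim\sum_{k\le L}L^{q-1}\lambda^k\varepsilon_k^{1-\eta}+\lambda^L\lesssim L^q\Psi^{1-\eta}.$$
Round the retained coefficients to mesh $1/n$, and pick one member of $\mathcal M$ from each nonempty cell. This gives a net $\mathcal N\subset\mathcal M$ with squared radius $\lesssim L^q\Psi^{1-\eta}$ and $\log|\mathcal N|\lesssim L^{q+1}n^{1-\eta}$.

We use the Le Cam–Birgé selection theorem (Birgé, 2006). Given a finite family $\mathcal N$ of densities and $n$ draws from any density $p$, there is an estimator $\hat p\in\mathcal N$ with
$$\mathbb E\,h^2(p,\hat p)\lesssim\min_{p'\in\mathcal N}h^2(p,p')+\frac{1+\log|\mathcal N|}{n},$$
where the constant is universal. Adding fresh noise to the data produces $n$ draws from the true marginal. Hence $\mathbb E\,h^2(p,\hat p)\lesssim L^q\Psi^{1-\eta}$.

**Step 3: from Hellinger distance to the score.** Use the coordinates $y_i=x_i/\sqrt{c_i}$. Every $p\in\mathcal M$ is a product Gaussian density with variances in $[1/K,K]$, multiplied by a ratio in $[1/2,3/2]$.

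Since $\lambda_i\le\lambda<1$, integration by parts in (1) bounds each coordinate derivative of this ratio, of any fixed order. Thus, for every integer $r\ge1$,
$$|\partial_i^r\sqrt p|\lesssim_r(1+|y_i|)^r\sqrt p ,$$
uniformly in $i$, $d$ and $p$.

For $p,p'\in\mathcal M$, let $F=\sqrt p-\sqrt{p'}$. Then
$$\sqrt p\,(\partial_i\log p-\partial_i\log p')=2\partial_iF-F\,\partial_i\log p' .$$
With norms in $L^2(\mathbb R^d)$, Plancherel's theorem and Hölder's inequality give
$$\|\partial_iF\|_2\le h^{1-1/r}\|\partial_i^rF\|_2^{1/r},\qquad\|(1+|y_i|)F\|_2\le h^{1-1/r}\|(1+|y_i|)^rF\|_2^{1/r}.$$
The last factor in each inequality is bounded uniformly, and $|\partial_i\log p'|\lesssim1+|y_i|$. The score of $p$ has coordinates $2\sqrt{c_i}\,\partial_i\log p$. Therefore
$$\int\|s_p-s_{p'}\|_H^2\,p\,dy\lesssim_r\mathrm{Tr}(C)\,h(p,p')^{2-2/r}.$$
By Jensen's inequality, the score of $\hat p$ has risk $\lesssim_r(L^q\Psi^{1-\eta})^{1-1/r}$. Since $\eta$ can be arbitrarily small and $r$ arbitrarily large, the theorem follows. ∎

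## E Proof of Theorem 5.4

Here $t$ is fixed, so $\overline\lambda<1$ and $\omega_i(u)\le(1-e^{-2t})^{-1}$ for $u\ge t$. Write $d=d_t$.

### E.1 Upper bounds

For matched noise, $\mathcal A=\emptyset$ gives $U(t)\lesssim1$.

For $\alpha>1$,
$$\sum_\nu|\nu|w_\nu=\prod_i(1-\lambda_i)^{-1}\sum_i\frac{\lambda_i}{1-\lambda_i}<\infty .$$
A sufficiently large finite $\mathcal A$ therefore gives $U(t)\lesssim1/n$.

For $\alpha\le1$, put $\epsilon=\sqrt{d/L}$ and $u=(1+\epsilon)/\alpha\ge1$. Since $\lambda_i^{1/\alpha}\sim d/i$,
$$\Xi:=\sum_\nu w_\nu^u=\prod_i(1-\lambda_i^u)^{-1}=\exp\big((1+o(1))\,d/\epsilon\big).$$
Let $\tau=(\Xi/n)^{1/u}$ and $\mathcal A=\{\nu\ne0:w_\nu>\tau\}$. Then $|\mathcal A|\le n$, and
$$\sum_{\nu\in\mathcal A}w_\nu\le\tau^{1-u}\,\Xi=n\tau .$$
Also $|\nu|\le\log(1/w_\nu)/\log(1/\overline\lambda)$ and $\sum_{\nu\ne0}\theta_\nu^2\le1/4$. So the retained terms and the discarded terms each contribute $\lesssim\tau\log(1/\tau)$ to $U(t)$. Finally,
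$$\log\tau=-\alpha L+\alpha\,\frac{\epsilon L+\log\Xi}{1+\epsilon}=-\alpha L+(2\alpha+o(1))\sqrt{dL}.$$

### E.2 Lower bounds

Over $\mathcal B$ we use monomials of odd degree and $f_g=\mathrm{sign}(G)$, which has mean zero. Whenever (7) applies, Lemma B.1 can be used with $b=1/4$.

For matched noise, take $N\ge11n$ distinct linear monomials and $a=1/4$. For $\alpha>1$, take the single monomial $z_2$ and $a^2=1/(176n)$. In both cases $\int V^2\le3$. The resulting lower bounds have order $1$ and $1/n$, respectively.

Now let $\alpha\le1$. Fix $h\in(0,1)$ with $hd\le1$, and define the shells
$$S_j=\{i:e^{hj}<i\le e^{h(j+1)}\}.$$
Let $k$ be an odd integer nearest to $\sqrt{dL}$, and let $j_0=\lceil h^{-1}\log L\rceil$. For large $n$ and all $j\ge j_0$,
$$|S_j|\ge he^{hj}\ge k,\qquad\lambda_i\ge\big(d\,e^{-h(j+2)}\big)^\alpha\quad(i\in S_j).$$
Put
$$J=\big\lceil h^{-1}\big(L-k(2-\log d-hd)\big)\big\rceil .$$
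Call a sequence $j_0\le j_1<\dots<j_k$ with $j_1+\dots+j_k=J$ a *pattern*. Let $\mathcal A$ consist of all monomials that take one coordinate from each shell of some pattern.

**Variance.** The function $V$ is a convex combination, over patterns, of products of $k$ independent normalized $\chi^2$ variables. Each product has second moment at most $(1+2/k)^k\le e^2$. So (7) applies.

**Count.** Write $j_l=j_0+l-1+y_l$. Patterns correspond to nondecreasing sequences of nonnegative integers $y_l$ with sum
$$J'=J-kj_0-k(k-1)/2 .$$
There are at least $\binom{J'+k-1}{k-1}/k!\ge(J')^{k-1}/(k!)^2$ of them. Each pattern gives at least $h^ke^{hJ}$ monomials, and different patterns give different monomials.

We have $hJ'=(1-hd/2+o(1))L$. Stirling's formula therefore yields
$$\begin{aligned}\log N&\ge hJ+k\big[2-\log d+\log(1-hd/2)+o(1)\big]\\&\ge L+k\big[hd+\log(1-hd/2)+o(1)\big].\end{aligned}$$
Since $hd+\log(1-hd/2)>0$, we get $N/n\to\infty$.

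**Weights.** Every $\nu\in\mathcal A$ satisfies
$$\log w_\nu\ge\alpha(k\log d-hJ-2hk)\ge-\alpha L+\alpha\big(2-h(d+2)\big)k-\alpha .$$
Apply Lemma B.1 with $a=1/4$, and then let $h\downarrow0$. This proves the lower bound over $\mathcal B$.

**Finitely many derivatives.** Use the block construction of C.2 with $k=\lfloor\sqrt L\rfloor$. Its membership in $\mathcal B_{q,\delta}$ does not depend on the noise. It has $a^2=e^{-O(\sqrt L)}$ and
$$\min_{\mathcal A}w_\nu\ge\big(c\,(2km)^{-\alpha}\big)^k\ge n^{-\alpha}e^{-O(\sqrt L\log L)}.$$
Lemma B.1 gives the lower bound $n^{-\alpha-o(1)}$. The upper bound follows from $\mathcal B_{q,\delta}\subset\mathcal B$. ∎
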